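# Refraction–reflection with level-dependent dividend rates: a sharp variation criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Lévy surplus process, with jumps of either sign, from which dividends are paid at a bounded level-dependent rate while capital is injected at zero. Let $1\le p<\infty$. Suppose that the rate has locally finite $p$-variation, and that the Lévy process has a Gaussian part or its Lévy measure satisfies $\int_{|y|<1}|y|^{2p/(p+1)}\Pi(\mathrm dy)=\infty$. We prove that, for each initial capital, the equation for the controlled surplus almost surely has exactly one solution. The rate need not be monotone or continuous, and the Lévy process need not have transition densities. For no $p$ can the exponent $2p/(p+1)$ be lowered. For $p=1$ we obtain a characterization: the equation is well posed for all real-valued rates of bounded variation if and only if the Lévy process has paths of unbounded variation. Under the same assumptions we prove stability of the solution and a duality with a ruin problem.

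**Key words:** dividends; capital injection; refracted-reflected Lévy processes; $p$-variation; regularization by noise.

## 1. Introduction

We return to the bail-out dividend model of Pérez and Yamazaki [14]. The surplus of a company is driven by a Lévy process $Y$, dividends are paid at a bounded rate, and capital is injected to keep the surplus nonnegative. When the rate is a function $\ell$ of the current surplus, the controlled process must solve

$$V_t=x+Y_t-\int_0^t\ell(V_s)\,\mathrm ds+R_t,\qquad t\ge0,\tag{1.1}$$

where $R$ is the minimal injection. In [14], $Y$ is spectrally positive and $\ell=\delta1_{(b,\infty)}$. The solution is built there by pasting refracted and reflected paths, analyzed with scale functions, and shown to be optimal for a suitable $b$. Pérez et al. [15] treated the spectrally negative model.

We ask for which pairs $(Y,\ell)$ the rule (1.1) determines a surplus process at all. Two lines of work give partial answers.

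In the first, the rate is monotone. Kyprianou and Loeffen [7] constructed the refracted process for spectrally negative $Y$, and identified unbounded variation without a Gaussian part as the difficult case. Czarna et al. [4] extended this to nondecreasing rates that are step functions or locally Lipschitz. For two-sided jumps, Noba [11] and Noba et al. [12] take unique solvability for one threshold as an assumption, which they verify for several classes of processes. For discontinuous rates, uniqueness in these papers comes from monotonicity, which prevents two solutions from moving apart. That argument is lost once $\ell$ has a downward jump, as it does for a strategy with a bounded dividend band.

In the second, the noise is smoothing. Zvonkin [22] showed that Brownian noise allows every bounded Borel drift. Tanaka et al. [20] proved the same for symmetric stable noise of index above one, treated continuous drifts at index one, and gave counterexamples below one. For later results see Priola [16], Athreya et al. [2], and Mytnik and Weinberger [9]. For stable noise of index above one, these works allow rougher drifts than we do. They rely, however, on regularity of the semigroup or the resolvent, which a general Lévy process does not have.

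We give a criterion that needs neither monotonicity nor smoothing. It compares the roughness of $\ell$ with that of $Y$. For $1\le p<\infty$, put

$$\alpha:=\frac{2p}{p+1}\in[1,2),\qquad\text{so that}\qquad \frac2\alpha=1+\frac1p .$$

With $\sigma$ the Gaussian coefficient and $\Pi$ the Lévy measure of $Y$, consider the condition

$$\sigma>0\qquad\text{or}\qquad\int_{|y|<1}|y|^{\alpha}\,\Pi(\mathrm dy)=\infty.\tag{H$_p$}$$

By Bretagnolle [3], it says that the paths of $Y$ have infinite $\alpha$-variation. Our results are of two kinds.

1. If $\ell$ is bounded and has locally finite $p$-variation, and (H$_p$) holds, then for each $x$ equation (1.1) almost surely has exactly one solution (Theorem 3.1). Uniqueness is among all paths, adapted or not, in the sense of Davie [5]. The same holds without reflection. The solution is stable under approximation of the noise, the rate and the observed surplus, and is dual to a ruin problem (Theorems 4.1 and 4.2).

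2. The criterion is sharp. For $p=1$, condition (H$_1$) is necessary and sufficient for a given $Y$ to admit all real-valued rates of bounded variation (Theorem 5.1). For every $p$, the function $|y|^\alpha$ in (H$_p$) cannot be replaced by any function that is not $O(|y|^\alpha)$ at zero, even for continuous nonnegative rates (Theorem 5.2).

To the best of our knowledge, Theorem 3.1 is new for general Lévy noise already when $p=1$.

The main tool is an inequality for resolvents (Lemma 3.4), which takes the place of the scale function formulas of [14]. Informally, the more often the surplus jumps across a level, the less its future can depend on which side of the level it lies. The constant in this inequality is independent of $Y$, of the rate and of the level.

Several ingredients are classical. Integrating a Tanaka bound against the variation of a coefficient is the idea behind the theorems of Nakao [10] and Le Gall [8] on diffusion coefficients. Backward paths come from the duality of Siegmund [19] and of Asmussen and Schock Petersen [1]. Testing the gap between two paths against a weight spread over many scales goes back to Yamada and Watanabe [21], and the resulting error is a commutator of the type studied by DiPerna and Lions [6]. Our counterexample uses lacunary Lévy measures like those of Orey [13].

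Section 2 collects preliminaries. In Section 3 we construct the process and prove uniqueness. Section 4 gives the consequences for the dividend model, and Section 5 contains the counterexamples.

## 2. Preliminaries

### 2.1. Lévy processes

Let $Y$ be a real Lévy process with $Y_0=0$, Gaussian coefficient $\sigma\ge0$ and Lévy measure $\Pi$. "Adapted" refers to its augmented natural filtration. Recall that $Y$ has unbounded variation exactly when (H$_1$) holds. Since $\alpha\ge1$, (H$_p$) implies (H$_1$). By Theorems 43.20 and 47.1 of [18], almost surely,

$$\begin{aligned}&\limsup_{t\downarrow0}Y_t/t=\infty&&\text{if $Y$ has unbounded variation,}\\&\lim_{t\downarrow0}Y_t/t=d&&\text{if $Y$ has bounded variation and drift $d$.}\end{aligned}\tag{2.1}$$

We also use a consequence of the Meyer–Tanaka formula [17, Section IV.7] for the convex function $(c-\cdot)^+$. For every semimartingale $N$ and $c\in\mathbb R$,

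$$\sum_{0<s\le t}1_{\{N_{s-}\le c\}}(N_s-c)^+\le(c-N_t)^++\int_{(0,t]}1_{\{N_{s-}\le c\}}\,\mathrm dN_s.\tag{2.2}$$

### 2.2. Review of reflected paths

For a càdlàg path $w$, let $\Gamma(w)_t:=w_t+\sup_{s\le t}(-w_s)^+$. The map $\Gamma$ is 2-Lipschitz for the supremum norm on each $[0,T]$.

A *controlled path* from $x\ge0$ with rate $l$ is a path

$$V=\Gamma(x+Y-L),\qquad L_t=\int_0^tl_s\,\mathrm ds,$$

where $l$ is bounded and measurable. The injection $R:=V-(x+Y-L)$ is nondecreasing, and

$$\mathrm dR\text{ is carried by }\{t:V_t=0\},\qquad V_t=(V_{t-}+\Delta Y_t)^+.\tag{2.3}$$

A *solution* of (1.1) is a controlled path with $l_t=\ell(V_t)$ for a.e. $t$. We allow $\ell$ to take negative values. These definitions are pathwise, and also make sense on a finite time interval.

If $h:\mathbb R\to\mathbb R$ is bounded and Lipschitz, Picard iteration gives a unique solution $V^{h,x}$ for the rate function $h$. It is adapted, Markov, and continuous in $x$.

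**Lemma 2.1 (Comparison).** *Let $V,V'$ be controlled paths from $x\le x'$ with rates $l,l'$. Suppose that $l_t\ge h(V_t)$ and $l'_t\le h(V'_t)$ for a.e. $t$, for some Lipschitz $h$. Then $V\le V'$.*

*Proof.* Let $D=V-V'$ and suppose that $D_t>0$. Put $t_0=\sup\{s\le t:D_s\le0\}$. Either $D_{t_0}\le0$ or $D_{t_0-}\le0$, and by (2.3) the latter implies the former. On $(t_0,t]$ we have $V>0$, so $R$ does not increase there. With $K$ the Lipschitz constant of $h$, it follows that $0<D_s\le K\int_{t_0}^sD_r\,\mathrm dr$ on $(t_0,t]$. This contradicts Gronwall's inequality. ∎

**Lemma 2.2.** *Suppose that $Y$ has unbounded variation. Let $V$ be an adapted process whose paths are a.s. controlled paths. Then, for each $z\ge0$, the set $\{t:V_t=z\}$ is a.s. Lebesgue-null.*

*Proof.* See Appendix A. ∎

### 2.3. Rates of finite $p$-variation

Fix $\delta>0$ and $\ell:\mathbb R\to[-\delta,\delta]$. Its $p$-variation is

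$$[\ell]_p:=\sup_{v_0<\dots<v_n}\Big(\sum_{i=1}^n|\ell(v_i)-\ell(v_{i-1})|^p\Big)^{1/p}.$$

We say that $\ell$ has *locally finite $p$-variation* if the supremum is finite whenever the points are confined to a compact interval.

Suppose that $[\ell]_p<\infty$, and let $F(v)$ be the $p$-th power of the $p$-variation on $(-\infty,v]$. Then $F(v)+|\ell(w)-\ell(v)|^p\le F(w)$ for $v\le w$. Hence the Stieltjes measure $\mu$ of $F$ satisfies

$$|\ell(w)-\ell(v)|^p\le\mu([v,w]),\qquad\mu(\mathbb R)\le[\ell]_p^p.\tag{2.4}$$

In particular, a function of locally finite $p$-variation has at most countably many discontinuities.

For $\varepsilon>0$ define

$$\ell^-_\varepsilon(v):=\inf_w\Big\{\ell(w)+\frac{2\delta}\varepsilon|v-w|\Big\},\qquad\ell^+_\varepsilon(v):=\sup_w\Big\{\ell(w)-\frac{2\delta}\varepsilon|v-w|\Big\}.$$

These functions are Lipschitz and monotone in $\varepsilon$, and

$$\inf_{|w-v|\le\varepsilon}\ell(w)\le\ell_\varepsilon^-(v)\le\ell(v)\le\ell^+_\varepsilon(v)\le\sup_{|w-v|\le\varepsilon}\ell(w).\tag{2.5}$$

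We write $\ell_n\rightsquigarrow\ell$ if the $\ell_n$ are Borel and uniformly bounded, and there is a countable *exceptional set* $C$ such that $\ell_n(v_n)\to\ell(v)$ whenever $v_n\to v\notin C$. If $\ell$ has countably many discontinuities, then (2.5) gives $\ell^\pm_{1/n}\rightsquigarrow\ell$, with $C$ the set of discontinuities.

## 3. Level-dependent refracted-reflected Lévy processes

Solutions are obtained as monotone limits.

**Lemma 3.1.** *Let $(h_n)$ be a monotone sequence of Lipschitz functions with $h_n\rightsquigarrow\ell$. Suppose that $Y$ has unbounded variation, or that the exceptional set is empty. Then $V^{h_n,x}$ converges a.s., locally uniformly, to an adapted solution of (1.1).*

*Proof.* By Lemma 2.1 the sequence $V^{h_n,x}$ is monotone, so it has an adapted pointwise limit $V$. The paths $\int_0^\cdot h_n(V_s^{h_n,x})\,\mathrm ds$ are uniformly Lipschitz. By the Arzelà–Ascoli theorem and the continuity of $\Gamma$, the convergence is locally uniform and $V$ is a controlled path.

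Almost surely, $V_t\notin C$ for a.e. $t$, either trivially or by Lemma 2.2. For such $t$ we have $h_n(V^{h_n,x}_t)\to\ell(V_t)$. Dominated convergence shows that $V$ solves (1.1). ∎

For bounded $\ell$ and $x\ge0$, define

$$\overline V:=\lim_{n\to\infty}V^{\ell^-_{1/n},x},\qquad\underline V:=\lim_{n\to\infty}V^{\ell^+_{1/n},x}.$$

Both are adapted solutions when Lemma 3.1 applies. By Lemma 2.1, every solution $V$ on an interval $[0,T]$ satisfies

$$\underline V\le V\le\overline V\quad\text{on }[0,T].\tag{3.1}$$

Our main result states that these bounds coincide.

**Theorem 3.1 (Existence and uniqueness).** *Let $1\le p<\infty$. Suppose that $\ell$ is bounded and has locally finite $p$-variation, and that (H$_p$) holds. Fix $x\ge0$. Then, almost surely, (1.1) has exactly one solution on every interval $[0,T]$. This solution is adapted.*

*For each $x\in\mathbb R$, the same holds for the equation without reflection,*

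$$A_t=x+Y_t-\int_0^t\ell(A_s)\,\mathrm ds.\tag{3.2}$$

The exceptional null set may depend on $x$ and $\ell$. The proof occupies the rest of this section.

### 3.1. Backward paths

Fix a bounded Lipschitz function $h$, a horizon $T>0$ and a level $a>0$. Let $\xi$ be the unique càdlàg solution of

$$\xi_t=a-(Y_T-Y_t)+\int_t^Th(\xi_s)\,\mathrm ds,\qquad0\le t\le T.$$

This is the unreflected path with rate function $h$ that arrives at $a$ at time $T$. We absorb it at zero in reversed time by setting

$$\zeta_t:=\begin{cases}\xi_t&\text{if }\inf_{t\le s\le T}\xi_s>0,\\0&\text{otherwise.}\end{cases}$$

**Lemma 3.2.** *Let $g$ be a continuous probability density on $\mathbb R$ with support in $(0,\theta]$. Every controlled path $V$ from $x$ with rate $l$ satisfies*

$$1_{\{V_T+\theta\le a\}}\le1_{\{\zeta_0>x\}}+\int_0^Tg(\zeta_t-V_t)\,|l_t-h(\zeta_t)|\,\mathrm dt,\tag{3.3}$$

$$1_{\{V_T-\theta\ge a\}}\le1_{\{\zeta_0\le x\}}+\int_0^T1_{\{\zeta_t>0\}}\,g(V_t-\zeta_t)\,|l_t-h(\zeta_t)|\,\mathrm dt.\tag{3.4}$$

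*Proof.* Let $G(v)=\int_{-\infty}^vg$ and $D=\xi-V$. The noise cancels in $D$, and

$$\mathrm dD_t=(l_t-h(\xi_t))\,\mathrm dt-\mathrm dR_t.$$

(i) Since $G$ is $C^1$ and both $G$ and $R$ are nondecreasing, for every $t_0\in[0,T]$ we have

$$1_{\{V_T+\theta\le a\}}\le G(D_T)\le G(D_{t_0})+\int_{t_0}^Tg(D_t)\,|l_t-h(\xi_t)|\,\mathrm dt.$$

If $\inf_{[0,T]}\xi>0$, take $t_0=0$. Then $\zeta=\xi$ and $G(D_0)\le1_{\{\zeta_0>x\}}$, which gives (3.3).

Otherwise take $t_0=\sup\{t:\inf_{[t,T]}\xi\le0\}$. Then either $\xi_{t_0}\le0$, or $t_0>0$ and $\xi_{t_0-}\le0$. Since $V\ge0$ and $D$ has no positive jumps, $D_{t_0}\le0$ in both cases. Thus $G(D_{t_0})=0$. As $\zeta=\xi$ on $(t_0,T]$, (3.3) follows.

(ii) For (3.4) we may assume that $\zeta_0>x$. Then $\zeta=\xi>0$ on $[0,T]$ and $G(-D_0)=0$. Whenever $V_t=0$ we have $D_t>0$, so that $G(-D_t)=g(-D_t)=0$. By (2.3), neither the continuous part of $R$ nor its jumps can increase $G(-D)$. Hence

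$$G(-D_T)\le\int_0^Tg(-D_t)\,|l_t-h(\xi_t)|\,\mathrm dt,$$

which gives (3.4). ∎

**Lemma 3.3.** *For $x\ge0$, we have $V_T^{h,x}\ge a$ if and only if $\zeta_0\le x$.*

*Proof.* Apply Lemma 3.2 to $V=V^{h,x}$. Let $K$ be the Lipschitz constant of $h$. Since $\int_0^\theta\mathrm dv/v=\infty$, we can choose $g$ with $KT\sup_vvg(v)<1$. Both integrals in Lemma 3.2 are then less than one. As $\theta$ is arbitrary, $V_T<a$ implies $\zeta_0>x$, and $V_T>a$ implies $\zeta_0\le x$.

If $V_T=a$, apply the second implication with terminal levels $a'\uparrow a$. The condition $\zeta_0\le x$ means that $\xi_0\le x$ or $\inf_{[0,T]}\xi\le0$. It passes to the limit because $\xi$ depends continuously on the terminal level in the supremum norm. ∎

### 3.2. An inequality for resolvents

Let $f(v):=1-e^{-v}$ for $v\ge0$. For bounded Lipschitz $h$ define

$$u_h(v):=\mathbb E\int_0^\infty e^{-t}f(V_t^{h,v})\,\mathrm dt,\qquad v\ge0.$$

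This function is continuous and nondecreasing, with values in $[0,1]$.

**Lemma 3.4 (Crossing inequality).** *Let $h,\tilde h$ be bounded and Lipschitz, and let $x\ge0$. Write $u=u_h$ and*

$$\rho(\mathrm dv):=\int_0^\infty e^{-t}\,\mathbb P(V_t^{\tilde h,x}\in\mathrm dv)\,\mathrm dt.$$

*Then, for every $z\ge0$,*

$$\int_{[0,z]}\rho(\mathrm dv)\int_{(0,\infty)}\big(u(v+y)-u(z)\big)^+\,\Pi(\mathrm dy)\le2\qquad\text{if }h\le\tilde h,\tag{3.5}$$

$$\int_{[z,\infty)}\rho(\mathrm dv)\int_{(-\infty,0)}\big(u(z)-u((v+y)^+)\big)^+\,\Pi(\mathrm dy)\le2\qquad\text{if }h\ge\tilde h.\tag{3.6}$$

*Proof.* The Markov property gives

$$u(v)=\int_0^te^{-s}\,\mathbb Ef(V^{h,v}_s)\,\mathrm ds+e^{-t}\,\mathbb Eu(V_t^{h,v}).$$

Since $f$ and $u$ take values in $[0,1]$, it follows that $|\mathbb Eu(V_t^{h,v})-u(v)|\le t$.

(i) Suppose that $h\le\tilde h$. By Lemma 2.1, $V^{\tilde h,v}\le V^{h,v}$, and so $\mathbb Eu(V^{\tilde h,v}_t)\le u(v)+t$ for all $v$. Put $V=V^{\tilde h,x}$ and $N=u(V)$. By the Markov property of $V$, the process $N_t-t$ is a càdlàg supermartingale. Let $M$ be the martingale in its Doob–Meyer decomposition. With $c=u(z)$, inequality (2.2) gives

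$$\Sigma_t:=\sum_{0<s\le t}1_{\{N_{s-}\le c\}}(N_s-c)^+\le1+t+\int_{(0,t]}1_{\{N_{s-}\le c\}}\,\mathrm dM_s.$$

Localization and monotone convergence yield $\mathbb E\Sigma_t\le1+t$. Therefore

$$\mathbb E\int_0^\infty e^{-t}\,\mathrm d\Sigma_t=\int_0^\infty e^{-t}\,\mathbb E\Sigma_t\,\mathrm dt\le2.$$

By (2.3) and the compensation formula, the left-hand side equals

$$\iint1_{\{u(v)\le u(z)\}}\big(u((v+y)^+)-u(z)\big)^+\,\Pi(\mathrm dy)\,\rho(\mathrm dv).$$

Since $v\le z$ implies $u(v)\le u(z)$, this proves (3.5).

(ii) If $h\ge\tilde h$, then $\mathbb Eu(V_t^{\tilde h,v})\ge u(v)-t$. The argument in (i) applies to $N=1-u(V)$ and $c=1-u(z)$, and gives (3.6). ∎

### 3.3. The distance between the upper and lower approximations

The next estimate holds for every Lévy process.

**Proposition 3.1.** *Suppose that $[\ell]_p<\infty$. Let $0<4\varepsilon<\theta$ be such that*

$$J:=\int_{4\varepsilon\le|y|\le\theta}|y|^\alpha\,\Pi(\mathrm dy)>0.$$

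*Then, for all $x\ge0$,*

$$0\le u_{\ell_\varepsilon^-}(x)-u_{\ell^+_\varepsilon}(x)\le\theta+32\,[\ell]_p\,J^{-1/\alpha}.\tag{3.7}$$

*Proof.* The lower bound follows from Lemma 2.1. Let $\tilde\mu$ be the sum of the translates of $\mu$ by $\varepsilon$ and by $-\varepsilon$, so that $\tilde\mu(\mathbb R)\le2[\ell]_p^p$. If $w-v\ge2\varepsilon$, the two corresponding translates of $[v,w]$ cover $[v-\varepsilon,w+\varepsilon]$. Hence (2.4) and (2.5) give

$$|\ell_\varepsilon^+(v)-\ell^-_\varepsilon(w)|^p\le\tilde\mu([v,w]),\qquad w-v\ge2\varepsilon.\tag{3.8}$$

Write $J=J_++J_-$ according to the sign of $y$.

(i) Suppose that $J_+\ge J/2$. Take $h=\ell^-_\varepsilon$ and $\tilde h=\ell_\varepsilon^+$, and let $u$ and $\rho$ be as in Lemma 3.4.

*Choice of the weight.* Let $\phi$ be the tent function with support $[1/2,1]$ and height $4$, so that $\int\phi=1$. Set

$$\kappa(y):=\frac{|y|^{\alpha-1}}{J_+}1_{[4\varepsilon,\theta]}(y),\qquad g(v):=\int\phi(v/|y|)\,\kappa(y)\,\Pi(\mathrm dy).$$

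Then $g$ is continuous, has support in $[2\varepsilon,\theta]$, and satisfies $\int g=\int|y|\kappa(y)\,\Pi(\mathrm dy)=1$. Moreover,

$$g(v)\le4\cdot1_{\{v\ge2\varepsilon\}}\int1_{\{|y|\ge v\}}\,\kappa(y)\,\Pi(\mathrm dy).\tag{3.9}$$

*Reduction to a double integral.* In Section 3.1, let $T$ and $a$ be standard exponential variables, independent of each other and of $Y$. Let $\nu$ be the law of $\zeta_0$. Lemma 3.3 gives

$$\nu([0,v])=\mathbb P(V_T^{h,v}\ge a)=u(v),\qquad v\ge0.$$

In particular, $\nu$ has no atoms in $(0,\infty)$.

Put $V=V^{\tilde h,x}$. The variable $\zeta_t$ is a function of $a$, of $T-t$, and of the increments of $Y$ after $t$. Thus, given $T>t$, it has law $\nu$ and is independent of $V_t$. Also, since $f$ is 1-Lipschitz,

$$\mathbb P(V_T+\theta\le a)=1-\mathbb Ef(V_T+\theta)\ge1-u_{\tilde h}(x)-\theta.$$

Taking expectations in (3.3), we obtain

$$u_h(x)-u_{\tilde h}(x)\le\theta+I,\qquad I:=\iint g(w-v)\,|\tilde h(v)-h(w)|\,\rho(\mathrm dv)\,\nu(\mathrm dw).\tag{3.10}$$

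*Two consequences of the crossing inequality.* Define the measure

$$m(\mathrm dv,\mathrm dy,\mathrm dw):=1_{\{v<w\le v+y\}}\,\rho(\mathrm dv)\,\Pi(\mathrm dy)\,\nu(\mathrm dw).$$

Inequality (3.5) says that $m(\{v\le z\le w\})\le2$ for every $z\ge0$. For $z<0$ this set is $m$-null. Integrating in $z$ against $\tilde\mu$ gives

$$\int\tilde\mu([v,w])\,\mathrm dm\le4[\ell]_p^p.\tag{3.11}$$

Integrating instead against $\nu$ gives $\int\nu((v,w])\,\mathrm dm\le2$. For $y>0$, put $Q(v,y):=u(v+y)-u(v)$. Because $\nu$ has no atoms in $(0,\infty)$,

$$\int_{(v,v+y]}\nu((v,w])\,\nu(\mathrm dw)=\tfrac12Q(v,y)^2.$$

Consequently,

$$\int\rho(\mathrm dv)\int_{(0,\infty)}Q(v,y)^2\,\Pi(\mathrm dy)\le4.\tag{3.12}$$

*Interpolation.* By (3.8) and (3.9),

$$I\le4\int\kappa(y)\,\tilde\mu([v,w])^{1/p}\,\mathrm dm.$$

If $p=1$, then $\kappa\le1/J_+$, and (3.11) gives $I\le16[\ell]_1/J_+$.

If $p>1$, let $p'=p/(p-1)$. The definition of $\alpha$ gives

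$$2p'(\alpha-1)=\alpha,\qquad1-\frac1{2p'}=\frac1\alpha.$$

Since $\rho$ is a probability measure, the Cauchy–Schwarz inequality and (3.12) yield

$$\int\kappa^{p'}\,\mathrm dm=\iint\kappa(y)^{p'}Q(v,y)\,\Pi(\mathrm dy)\,\rho(\mathrm dv)\le2\Big(\int\kappa^{2p'}\,\mathrm d\Pi\Big)^{1/2}=2J_+^{1/2-p'}.$$

By Hölder's inequality and (3.11),

$$I\le4\cdot4^{1/p}\,[\ell]_p\cdot2^{1/p'}J_+^{-1/\alpha}\le16\,[\ell]_p\,J_+^{-1/\alpha}.$$

In both cases (3.7) follows from (3.10), because $J_+\ge J/2$ and $\alpha\ge1$.

(ii) Suppose that $J_-\ge J/2$. Now take $h=\ell^+_\varepsilon$, $\tilde h=\ell^-_\varepsilon$ and

$$\kappa(y):=\frac{|y|^{\alpha-1}}{J_-}1_{[-\theta,-4\varepsilon]}(y).$$

Define $g,u,\rho,\nu$ and $V$ as before. We have $\mathbb P(V_T-\theta\ge a)\ge u_{\tilde h}(x)-\theta$. Taking expectations in (3.4) therefore gives

$$u_{\tilde h}(x)-u_h(x)\le\theta+I,\qquad I:=\iint1_{\{w>0\}}\,g(v-w)\,|\tilde h(v)-h(w)|\,\rho(\mathrm dv)\,\nu(\mathrm dw).$$

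Set

$$m(\mathrm dv,\mathrm dy,\mathrm dw):=1_{\{w>0,\ v+y\le w<v\}}\,\rho(\mathrm dv)\,\Pi(\mathrm dy)\,\nu(\mathrm dw),$$

and $Q(v,y):=u(v)-u((v+y)^+)$ for $y<0$. By (3.6), $m(\{w\le z\le v\})\le2$ for all $z$. Integration against $\tilde\mu$ gives (3.11) with $[w,v]$ in place of $[v,w]$. Integration against $\nu$ gives (3.12) with $y$ ranging over $(-\infty,0)$. Finally, (3.8), with $v$ and $w$ exchanged, and (3.9) give

$$I\le4\int\kappa(y)\,\tilde\mu([w,v])^{1/p}\,\mathrm dm.$$

The interpolation step is unchanged, with $J_-$ in place of $J_+$. ∎

### 3.4. Proof of Theorem 3.1

Under (H$_p$), $Y$ has unbounded variation. By Lemma 3.1, $\overline V$ and $\underline V$ are adapted solutions. In view of (3.1), it suffices to show that they coincide. They are ordered and right-continuous, and $f$ is strictly increasing, so this follows once we prove

$$u_{\ell^-_\varepsilon}(x)-u_{\ell^+_\varepsilon}(x)\longrightarrow0\qquad\text{as }\varepsilon\downarrow0.\tag{3.13}$$

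(i) Suppose that $[\ell]_p<\infty$ and that the integral in (H$_p$) diverges. For fixed $\theta$, we have $J\to\infty$ as $\varepsilon\downarrow0$. Letting $\varepsilon\downarrow0$ and then $\theta\downarrow0$ in (3.7) gives (3.13).

(ii) Suppose that $\sigma>0$. This case is classical. Let $\sigma B$ be the Brownian part of $Y$, and let $U=\Gamma(x+Y)$. For bounded Lipschitz $h$, Girsanov's theorem gives

$$\mathbb Ef(V_t^{h,x})=\mathbb E\Big[f(U_t)\exp\Big(-\frac1\sigma\int_0^th(U_s)\,\mathrm dB_s-\frac1{2\sigma^2}\int_0^th(U_s)^2\,\mathrm ds\Big)\Big].$$

By Lemma 2.2, almost surely $\ell^\pm_\varepsilon(U_s)\to\ell(U_s)$ for a.e. $s$. The exponentials for $h=\ell^\pm_\varepsilon$ are bounded in $L^2$ and converge in probability to a common limit. This gives (3.13).

(iii) Suppose that the $p$-variation is only locally finite. By (i) and (ii), almost surely, uniqueness holds for all the rates $\ell((-n)\vee(\cdot\wedge n))$, $n\in\mathbb N$. On $[0,T]$ the paths $\overline V$ and $\underline V$ are bounded, so both solve the equation for this rate when $n$ is large. Hence they coincide.

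(iv) Consider (3.2). On the event $\{|x|+\sup_{t\le T}|Y_t|+\delta T<n\}$, a path $A$ solves (3.2) on $[0,T]$ if and only if $A+n$ solves (1.1) from $x+n$ with rate function $\ell(\cdot-n)$. Indeed, no injection can occur on this event. Letting $n\to\infty$ gives existence, uniqueness and adaptedness. ∎

**Remark 3.1.** The solution is a strong Markov process. Both $\overline V$ and $\underline V$ are jointly measurable functions of $(x,Y)$. For a finite stopping time $\tau$, the path $V_{\tau+\cdot}$ solves (1.1) from $V_\tau$ with the noise $Y_{\tau+\cdot}-Y_\tau$, which is independent of the past. By Fubini's theorem, the two functions agree a.s. at this starting point and noise. By (3.1), their common value is $V_{\tau+\cdot}$.

## 4. On the dividend model with capital injection

Throughout this section, $(Y,\ell)$ satisfies the assumptions of Theorem 3.1. We write $V$ for the solution from $x$, $L_t=\int_0^t\ell(V_s)\,\mathrm ds$ for the dividends, and $R$ for the injected capital.

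### 4.1. Stability

Proposition 3.1 of [14] states that the refracted-reflected process is stable under uniform approximation of $Y$. The next result extends this to our setting. It also allows errors in the rate and in the observed surplus.

**Theorem 4.1.** *Let $x_n\to x$ in $[0,\infty)$ and $\ell_n\rightsquigarrow\ell$. Let $Y^{(n)}$ be càdlàg processes from zero that converge to $Y$ locally uniformly, a.s. Suppose that*

$$V^{(n)}=\Gamma(x_n+Y^{(n)}-L^{(n)}),\qquad L_t^{(n)}=\int_0^t\ell_n(O_s^{(n)})\,\mathrm ds,$$

*where the $O^{(n)}$ are measurable processes such that, a.s., $O^{(n)}_t-V_t^{(n)}\to0$ for a.e. $t$. Let $R^{(n)}$ be the corresponding injections. Then, almost surely,*

$$(V^{(n)},L^{(n)},R^{(n)})\longrightarrow(V,L,R)\quad\text{locally uniformly.}$$

*Proof.* Define

$$\ell_*(v):=\liminf_{n\to\infty,\,w\to v}\ell_n(w),\qquad\ell^*(v):=\limsup_{n\to\infty,\,w\to v}\ell_n(w),$$

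where $w=v$ is allowed. These functions are bounded and respectively lower and upper semicontinuous. Both equal $\ell$ outside the exceptional set $C$.

Choose uniformly bounded Lipschitz functions $h_k^-\uparrow\ell_*$ and $h_k^+\downarrow\ell^*$. For $k\ge j$ we have $h_j^-\le h_k^\pm\le h_j^+$, and $h_j^\pm(v)\to\ell(v)$ for $v\notin C$. Hence $h_k^\pm\rightsquigarrow\ell$. By Lemma 3.1 and Theorem 3.1, $V^{h_k^\pm,x}\to V$ a.s.

Fix a sample point outside the null sets involved. Every subsequence of $(L^{(n)})$ has a further subsequence that converges locally uniformly to some $L'=\int_0^\cdot l'_s\,\mathrm ds$. Along it, $V^{(n)}\to V':=\Gamma(x+Y-L')$, and $O^{(n)}_t\to V'_t$ for a.e. $t$. Fatou's lemma on each time interval gives

$$\ell_*(V_t')\le l'_t\le\ell^*(V'_t)\quad\text{for a.e. }t.$$

By Lemma 2.1, $V^{h_k^+,x}\le V'\le V^{h_k^-,x}$ for all $k$, so $V'=V$. By Lemma 2.2, $V_t\notin C$ for a.e. $t$, so $L'=L$. Thus every subsequential limit is the same, and the claim follows. ∎

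For $q>0$ and $\beta>1$, the expected net present value (NPV) is

$$v_\ell(x):=\mathbb E\Big(\int_0^\infty e^{-qt}\,\mathrm dL_t-\beta\int_{[0,\infty)}e^{-qt}\,\mathrm dR_t\Big).$$

**Corollary 4.1.** *Suppose in addition that $\int_{(-\infty,-1)}|y|\,\Pi(\mathrm dy)<\infty$. Then $v_\ell(x)$ is finite. In Theorem 4.1 with $Y^{(n)}=Y$, the expected NPV of $(L^{(n)},R^{(n)})$ converges to $v_\ell(x)$.*

*Proof.* Integration by parts expresses the NPV as $q\int_0^\infty e^{-qt}(L_t-\beta R_t)\,\mathrm dt$. If $\delta$ bounds all the rates, then

$$|L^{(n)}_t|\le\delta t,\qquad0\le R_t^{(n)}\le\delta t+\sup_{s\le t}(-Y_s).$$

By the moment assumption, $\mathbb E\sup_{s\le t}(-Y_s)$ is finite. It is also subadditive in $t$, so dominated convergence applies. ∎

**Remark 4.1.** Corollary 4.1 shows that $v_\ell$ is continuous. It also shows that $v_\ell$ is the limit of the values of strategies with finitely many bands, $\ell_n(v)=\ell(\lfloor nv\rfloor/n)1_{\{|v|\le n\}}$, and of strategies revised at discrete dates, $O_t^{(n)}=V^{(n)}_{\lfloor nt\rfloor/n}$.

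**Remark 4.2.** For $p=1$ and $\ell=\delta1_{(b,\infty)}$, Theorem 3.1 verifies Assumption 2.2 of [11] and Assumption 3.1 of [12] for every Lévy process of unbounded variation. The bounded variation case is Theorem 2.5 of [11]. We do not address the other hypotheses of the optimality theorems in those papers.

### 4.2. Duality with a ruin problem

Theorem 3.1 also applies to $(-Y,-\ell)$. For $a>0$, let $\widehat A$ be the unique solution of

$$\widehat A_t=a-Y_t+\int_0^t\ell(\widehat A_s)\,\mathrm ds.$$

**Theorem 4.2.** *For all $x\ge0$, $a>0$ and $T>0$,*

$$\mathbb P(V_T\ge a)=\mathbb P\Big(\widehat A_T\le x\ \text{ or }\ \inf_{t\le T}\widehat A_t\le0\Big).$$

*Proof.* For a bounded Lipschitz rate $h$, let $\widehat A^h$ be the corresponding dual process. With $Y_{0-}=0$, the process $(Y_T-Y_{(T-t)-})_{t\le T}$ has the law of $(Y_t)_{t\le T}$. Hence the time reversal of $\xi$ has the law of $\widehat A^h$, and the identity for $h$ follows from Lemma 3.3.

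Take $h=\ell^-_{1/n}$ and let $n\to\infty$. Then $V_T^{h,x}\downarrow V_T$. By Lemma 3.1, Theorem 3.1 and the translation in step (iv) of its proof, $\widehat A^h\uparrow\widehat A$ uniformly on $[0,T]$. The events on both sides therefore decrease to the events in the statement. ∎

When $x=0$, the right-hand side is the finite-horizon ruin probability of $\widehat A$. This extends the storage–risk duality of [1] to all pairs $(Y,\ell)$ covered by Theorem 3.1.

## 5. Counterexamples

We say that (1.1) is *well posed* if, for each $x\ge0$, it a.s. has exactly one solution on every $[0,T]$.

### 5.1. Rates of bounded variation

**Theorem 5.1.** *Let $Y$ be a real Lévy process. Equation (1.1) is well posed for every $\ell:\mathbb R\to\mathbb R$ of bounded variation if and only if $Y$ has paths of unbounded variation.*

*Proof.* Sufficiency is Theorem 3.1 with $p=1$.

Suppose that $Y$ has bounded variation and drift $d$, and write $Y_t=dt+S_t$. Fix $x>0$, and let $\ell=d+1$ on $(-\infty,x)$ and $\ell=d-1$ on $[x,\infty)$. By (2.1), for small $T<x/2$ the event

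$$\{|S_t|<t\text{ for all }t\in(0,T]\}$$

has positive probability. On this event, $x+t+S_t>x$ and $0<x-t+S_t<x$ for $t\in(0,T]$. Both paths solve (1.1) on $[0,T]$ with $R=0$. ∎

### 5.2. Optimality of the exponent

**Theorem 5.2.** *Let $1\le p<\infty$ and $\alpha=2p/(p+1)$. Let $\psi:(0,1)\to(0,\infty)$ be a Borel function with*

$$\limsup_{y\downarrow0}\psi(y)/y^\alpha=\infty.$$

*There exist a symmetric Lévy process with $\sigma=0$ and $\int_{|y|<1}\psi(|y|)\,\Pi(\mathrm dy)=\infty$, and a continuous rate $\ell:\mathbb R\to[0,1]$ with $[\ell]_p<\infty$, such that (1.1) with $x=2$ has two adapted solutions with different laws.*

*On an event of probability at least $2/3$, one solution pays no dividends during $[0,1]$, while the other pays a positive amount during every $[0,t]$, $0<t\le1$.*

*Proof.* We construct a process that stays in a thin compact set with high probability, and a rate that vanishes exactly on a translate of that set.

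(i) *The process.* Choose $y_n\in(0,1)$ inductively, and put

$$\lambda_n:=\max\{1,1/\psi(y_n)\},\qquad K_n:=\lceil2^n\sqrt{\lambda_n}\rceil,\qquad M_n:=\prod_{j\le n}(4K_j+1),\quad M_0:=1.$$

By the assumption on $\psi$, the choice of $y_n$ can make $\lambda_ny_n^\alpha$ arbitrarily small. Since $K_n\le2^{n+1}\sqrt{\lambda_n}$, we can therefore arrange that

$$M_ny_n^{\alpha/2}\le2^{-n},\qquad K_{n+1}y_{n+1}\le\tfrac12K_ny_n,\qquad n\ge1.\tag{5.1}$$

In particular, $\sum_nK_ny_n\le1/4$.

Let $S^{(n)}$ be independent continuous-time simple symmetric random walks with jump rates $\lambda_n$, and set $Y=\sum_ny_nS^{(n)}$. Since $\sum_ny_n\sqrt{\lambda_n}<\infty$, Doob's inequality shows that the series converges locally uniformly a.s. Its sum is a symmetric Lévy process with $\sigma=0$ and

$$\int\psi(|y|)\,\Pi(\mathrm dy)=\sum_n\lambda_n\psi(y_n)=\infty.$$

Doob's inequality also gives $\mathbb P(\sup_{t\le1}|S_t^{(n)}|>K_n)\le\lambda_n/K_n^2\le4^{-n}$. Thus the event

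$$\Omega_0:=\Big\{\sup_{t\le1}|S^{(n)}_t|\le K_n\text{ for all }n\Big\}$$

has probability at least $2/3$.

For $i=1,2$, define the compact sets and distance functions

$$Z_i:=\Big\{\sum_nk_ny_n:\ k_n\in\mathbb Z,\ |k_n|\le iK_n\Big\},\qquad d_i:=\operatorname{dist}(\cdot,Z_i).$$

Then $0\in Z_1\subset[-1/4,1/4]$ and $Z_1\subset Z_1-Z_1=Z_2$. On $\Omega_0$ we have $Y_t\in Z_1$ for all $t\le1$.

(ii) *Thinness of $Z_2$.* We claim that

$$\int_{\{d_2<1\}}d_2(v)^{\alpha/2-1}\,\mathrm dv<\infty,\tag{5.2}$$

where the integrand is infinite on $Z_2$. In particular, $Z_2$ is Lebesgue-null.

Put $b_n:=\sum_{j>n}2K_jy_j$. By (5.1), $b_{n-1}\le4K_ny_n$. The set $Z_2$ lies within distance $b_n$ of a set of at most $M_n$ points, and so

$$\operatorname{Leb}\{d_2<r\}\le2M_n(r+b_n).$$

For $b_n<r\le b_{n-1}$, using this bound at both indices $n$ and $n-1$ gives

$$\operatorname{Leb}\{d_2<r\}\le4M_n\min\{r,y_n\}.$$

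Since $0<\alpha/2<1$, there is a finite constant $c_\alpha$ such that

$$\int_0^{b_0}r^{\alpha/2-2}\operatorname{Leb}\{d_2<r\}\,\mathrm dr\le4\sum_nM_n\int_0^\infty r^{\alpha/2-2}\min\{r,y_n\}\,\mathrm dr=c_\alpha\sum_nM_ny_n^{\alpha/2}<\infty.$$

Fubini's theorem now gives (5.2).

(iii) *The rate.* Let

$$\ell(v):=\big(d_1(v-2)\wedge1\big)^{1/(p+1)}.$$

This function is continuous, and $\ell^p$ is a translate of $(d_1\wedge1)^{\alpha/2}$. For $0<\eta<1$, the Lipschitz function $(\eta\vee(d_1\wedge1))^{\alpha/2}$ has total variation at most $\int_{\{d_1<1\}}d_1^{\alpha/2-1}$. This integral is finite by (5.2), because $d_2\le d_1$. Letting $\eta\downarrow0$ shows that $\ell^p$ has bounded variation. Since

$$|\ell(w)-\ell(v)|^p\le|\ell(w)^p-\ell(v)^p|,$$

we conclude that $[\ell]_p<\infty$.

(iv) *Two solutions.* As $\ell$ is continuous, Lemma 3.1 shows that $\overline V$ and $\underline V$ are adapted solutions from $x=2$. We work on $\Omega_0$ and on the time interval $[0,1]$. There, a controlled path with rate in $[0,1]$ stays at or above $3/4$ and receives no injection.

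The path $2+Y$ is a solution, because $\ell$ vanishes on $2+Z_1$. By (3.1) and $\ell\ge0$, we have $\overline V=2+Y$. This solution pays no dividends.

For $r\in[0,1]$, put

$$c(r):=d_2(r)^{1/(p+1)}\le1,\qquad H(r):=\int_0^r\frac{\mathrm dv}{c(v)}.$$

Since $1/(p+1)=1-\alpha/2$, the function $H$ is finite by (5.2). It is absolutely continuous and strictly increasing, with $H(r)\ge r$. Its inverse $\Lambda$ therefore satisfies $0<\Lambda_t\le t$ for $0<t\le1$. As $c>0$ a.e., a change of variables gives

$$\Lambda_t=\int_0^tc(\Lambda_s)\,\mathrm ds.$$

Consider the controlled path $W=2+Y-\Lambda$. Since $Y_t\in Z_1$, we have $d_1(Y_t-\Lambda_t)\ge d_2(\Lambda_t)$. Its rate thus satisfies

$$c(\Lambda_t)\le\ell(W_t)\le\ell^+_{1/n}(W_t).$$

Lemma 2.1 gives $V^{\ell^+_{1/n},2}\le W$ for every $n$. Hence $\underline V_t\le2+Y_t-\Lambda_t$, so $\underline V$ pays at least $\Lambda_t>0$ by time $t$.

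Finally, $\underline V_1\le\overline V_1$ a.s., with strict inequality on $\Omega_0$. The two laws therefore differ. ∎

**Remark 5.1.** Fix $1\le p<\infty$ and $0<s<2$, and take $\psi(y)=y^s$. Together, Theorems 3.1 and 5.2 show that the condition $\int_{|y|<1}|y|^s\,\Pi(\mathrm dy)=\infty$ guarantees well-posedness for all rates of finite $p$-variation if and only if

$$\frac2s\le1+\frac1p.$$

In particular, for each $p>1$ some Lévy process of unbounded variation fails to admit all rates of finite $p$-variation.

## Appendix A. Proof of Lemma 2.2

(i) Let $z=0$ and fix $t>0$. If $V_t=0$, then

$$Y_t-Y_{t-s}\le s\sup|l|,\qquad0\le s\le t,$$

because $V\ge0$ and $R$ is nondecreasing. By time reversal and (2.1), $\limsup_{s\downarrow0}(Y_t-Y_{t-s})/s=\infty$ a.s. Hence $\mathbb P(V_t=0)=0$, and Fubini's theorem gives the claim.

(ii) Let $z>0$. The process $V-Y$ is adapted, càdlàg and of finite variation on compact intervals. Thus $V$ is a semimartingale with continuous quadratic variation $\sigma^2t$. If $\sigma>0$, the claim follows from the occupation density formula [17, Section IV.7].

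If $\sigma=0$, then $\int(|y|\wedge z)\,\Pi(\mathrm dy)=\infty$. By (2.3), $|\Delta V_s|\ge|\Delta Y_s|\wedge z$ whenever $V_{s-}=z$. Applying (2.2) to $V$ at level $z$ and to $-V$ at level $-z$ shows that

$$S_t:=\sum_{0<s\le t}1_{\{V_{s-}=z\}}(|\Delta Y_s|\wedge z)<\infty\quad\text{a.s.}$$

Let $\tau_n=n\wedge\inf\{t:S_t>n\}$. Then $\tau_n\uparrow\infty$ and $S_{\tau_n}\le n+z$. The compensation formula gives

$$\mathbb E\int_0^{\tau_n}\!\!\int1_{\{V_{s-}=z\}}(|y|\wedge z)\,\Pi(\mathrm dy)\,\mathrm ds\le n+z.$$

The inner integral is infinite whenever $V_{s-}=z$. The set of such times is therefore a.s. Lebesgue-null. Since $V_s=V_{s-}$ for all but countably many $s$, the proof is complete. ∎
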